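# Minimax Regret for Resource-Laden Linear Multi-Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential allocation of $D$ resource types to $K\ge2$ tasks in the model of Lattimore, Crammer and Szepesvári (2015), assuming that some allocation completes every task with certainty. For this resource-laden case they proved a regret bound of $\tilde O(KD^2)$. We show that the minimax regret is $D(D+K)$ up to logarithmic factors, for horizons $n\ge D^{5/2}$ and a known bound $B\ge6K$ on the norms of the parameters. We also ask how much spare capacity helps. Under the same conditions, if the resources exceed what is needed by a factor $1+\sigma$ with $\sigma\le1/100$, then the minimax regret is $\Omega(KD+\min\{D^2,KD^{3/2}/\sigma\})$. We match this bound up to logarithmic factors when $\sigma\le K/\sqrt D$ or the number of tasks is bounded. Our algorithms are not claimed to be computationally efficient.

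## 1 Introduction

Having enough of everything is of limited use to a manager who does not know who needs what. We ask how many tasks must fail while the manager finds out.

We use the model of Lattimore et al. [2015]. In each of $n$ rounds a learner divides one unit of each of $D$ resources among $K$ tasks. Task $k$, given the bundle $x\in[0,1]^D$, succeeds with probability $\min\{1,\langle x,\nu_k\rangle\}$, where $\nu_k$ is unknown. The learner sees the outcome of every task. An instance is *resource-laden* if some allocation makes all tasks succeed with certainty, as in a cluster that is adequately provisioned for its jobs. The noise then vanishes near the optimum, which Lattimore et al. exploit in their Theorem 7 to obtain regret $\tilde O(KD^2)$.

Our main contribution is to determine how far this bound can be improved. Theorem 1 shows that regret $\Omega(D^2+KD)$ is unavoidable when $n\ge D^{5/2}$ and parameters of norm up to $6K$ are allowed. The quadratic term is needed already for two tasks. Theorem 6 gives an algorithm with regret $\tilde O(D^2+KD)$, so the quadratic price is paid once for the whole system. Up to logarithms, the earlier bound can therefore be improved by a factor of $\min\{K,D\}$ and no more.

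The lower bound also covers instances with a relative surplus $\sigma\le1/100$, where a new exponent appears. For a bounded number of tasks the minimax regret is $\tilde\Theta(\min\{D^2,D^{3/2}/\sigma\})$ (Corollary 12). Spare capacity below $D^{-1/2}$ does not change the rate, while a constant surplus reduces it to $D^{3/2}$.

The single-resource problem is due to Lattimore et al. [2014]. Dagan and Crammer [2018] improved its problem-dependent regret from $O(\log^2n)$ to $O(\log n)$, and proved an $\Omega(K\log n)$ lower bound on instances where not all tasks can be completed. Verma et al. [2021] and Bachoc et al. [2025] study related single-budget models with censored feedback. These works do not concern the dependence on $D$, and we know of no published improvement of $KD^2$. Variance-dependent bounds for linear bandits [Zhou et al., 2021] have leading term $D\sqrt{\text{total variance}}$, which gives $D^2$ again for each task.

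Two difficulties arise. The first is that the learner controls the noise. By nearly saturating a task, at the expense of the others, it obtains very accurate measurements. The usual coordinate-by-coordinate argument for the hypercube [Lattimore and Szepesvári, 2020, Chapter 24] does not capture the limits of this tactic. We use instead that both success and failure have log-concave likelihoods, which controls the posterior variance after any history.

The second difficulty concerns the upper bound. Basic solutions of assignment programs are sparse [Lenstra et al., 1990], so only a few tasks can use many resources at once. The learner does not know which tasks these are, and investigating each in turn costs $KD^2$. We adapt the proof of the factorisation theorem of Nikishin [1970] to show that either many tasks can be explored at the same time or half of them can be set aside.

## 2 Preliminaries

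We write $\psi(p)=\min\{1,p\}$ and $\|x\|_A^2=x^\top Ax$, and let $\|x\|_0$ be the number of non-zero entries of $x$. In round $t$ the learner chooses $M_t$ from
$$\mathcal M=\Big\{M\in[0,1]^{D\times K}:\sum_{k=1}^KM_{dk}\le1\text{ for all }d\Big\}.$$
It observes conditionally independent outcomes $Y_{tk}\sim\text{Bernoulli}(\psi(\langle M_{tk},\nu_k\rangle))$, where $M_{tk}$ and $\nu_k$ are the $k$th columns of $M_t$ and $\nu\in[0,\infty)^{D\times K}$. Throughout, $K\ge2$.

We say that $\nu$ has *surplus* $\sigma\ge0$ if some $M\in\mathcal M$ satisfies $\langle M_k,\nu_k\rangle\ge1+\sigma$ for all $k$. For $B\ge1$, let $\mathcal E(\sigma,B)$ be the set of instances with surplus $\sigma$ and $\max_k\|\nu_k\|_1\le B$. These sets shrink as $\sigma$ grows, and $\sigma=0$ is the resource-laden case. On all of them the regret is the expected number of failures:
$$R_n(\nu)=\mathbb E\sum_{t=1}^n\sum_{k=1}^K\big(1-\psi(\langle M_{tk},\nu_k\rangle)\big).$$
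We call the inner sum the *loss* of round $t$. The minimax regret $R_n^*(\sigma,B)$ is the infimum of $\sup_{\nu\in\mathcal E(\sigma,B)}R_n(\nu)$ over randomised learners that know $n$, $\sigma$ and $B$. Finally, set
$$\Lambda=3\log(2nKDB),\qquad\beta=6\sqrt\Lambda .$$
The notation $O(\cdot)$ hides universal constants, while $\tilde O(\cdot)$ and $\tilde\Theta(\cdot)$ also hide powers of $\Lambda$.

## 3 Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ such that for all $K\ge2$, $D\ge1$, $B\ge6K$, $n\ge D^{5/2}$ and $\sigma\in[0,1/100]$,*
$$R_n^*(\sigma,B)\ge c\left(KD+\min\left\{D^2,\frac{KD^{3/2}}{\sigma}\right\}\right),$$
*where the minimum is $D^2$ if $\sigma=0$.*

Let $D_0$ be a large universal constant. Here we treat the main case, $D\ge\max\{K,D_0\}$, in which the minimum is at least $KD$. The other cases are in Appendix A. We may assume $\sigma\ge1/(100\sqrt D)$, since raising $\sigma$ to this value shrinks the class without changing the claim. All our lower bounds average over a prior, so we may also condition on the learner's random bits and treat it as deterministic.

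### The Hard Instances

Let $N=\lfloor(D-1)/2\rfloor\ge100$ and $g=20\sigma\le1/5$. We use a resource labelled $0$ and $N$ pairs of resources labelled $i+$ and $i-$. For $\theta\in[-1,1]^N$ define
$$\nu_{0,1}=1-\frac{9g}4,\qquad\nu_{i\pm,1}=\frac{g(2\pm\theta_i)}N,\qquad\nu_{i\pm,k}=\frac{(1+\sigma)(K-1)}N\quad(k\ge2),$$
with all other entries zero. Every column has $1$-norm at most $6K$.

Suppose task 1 receives resource $0$ and the better resource of each pair, and the other tasks share the rest equally. This allocation shows that $\nu$ has surplus $\sigma$ whenever $\|\theta\|_1\ge0.3N$.

Under the prior, the $\theta_i$ are independent standard Gaussians conditioned to lie in $[-1,1]$. Then $\mathbb E|\theta_i|\ge1-e^{-1/2}>0.39$, so Hoeffding's inequality gives
$$\mathbb P\{\nu\notin\mathcal E(\sigma,B)\}\le\exp(-2N\cdot0.09^2)\le1/4.\tag{1}$$

We use the following inequality of Brascamp and Lieb [1976]. If $\theta$ has density proportional to $f(\theta)e^{-\|\theta\|_2^2/2}$ with $f\ge0$ log-concave, then $\operatorname{Var}\langle z,\theta\rangle\le\|z\|_2^2$ for every $z$.

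### Information in One Round

**Lemma 2.** *Fix a history for which the posterior mean $\mu$ of $\theta$ satisfies $\|\mu\|_2^2\le N/400$, and fix $M\in\mathcal M$. Under the posterior, let $\mathcal L$ be the expected loss of $M$ and let $I$ be the mutual information between $\theta$ and the outcomes of $M$. Then*
$$\mathcal L\ge\frac g{10}\qquad\text{and}\qquad I\le\kappa\mathcal L,\qquad\text{where }\kappa=\max\left\{\frac{110}N,\frac{200g}{K\sqrt N}\right\}.$$

*Proof.* Let $T=\frac1N\sum_i(M_{i+,1}+M_{i-,1})\in[0,2]$ and $z_i=M_{i+,1}-M_{i-,1}$. Then $\|z\|_2^2\le N\min\{1,T\}$, and
$$p(\theta):=\langle M_1,\nu_1\rangle=(1-9g/4)M_{0,1}+2gT+g\langle z,\theta\rangle/N\ge gT .$$
Only the outcomes of task 1 depend on $\theta$. Each past success multiplies the prior density by $\min\{1,a(\theta)\}$, and each past failure by $\max\{0,1-a(\theta)\}$, for an affine function $a$ that is non-negative on the cube. Both factors are log-concave there. Since $\psi$ is $1$-Lipschitz, the Brascamp–Lieb inequality gives
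$$v:=\operatorname{Var}\psi(p(\theta))\le g^2\min\{1,T\}/N.$$
Let $q=1-\mathbb E\psi(p(\theta))$. Bounding the Bernoulli relative entropy by the $\chi^2$-divergence, we have for every $q'\in(0,1)$ that
$$I\le\mathbb E\operatorname{kl}\big(1-\psi(p(\theta)),q'\big)\le\frac{v+(q-q')^2}{q'(1-q')}.\tag{2}$$

*Case $T\le1.05$.* Since $|\langle z,\mu\rangle|\le N/20$,
$$\mathcal L\ge q\ge1-\mathbb Ep(\theta)\ge g(2.25-2.1-0.05)=g/10.$$
If $v=0$, then $I=0$. Otherwise take $q'=q$ in (2) and use $1-q\ge gT$ to get
$$I\le\frac vq+\frac v{1-q}\le\frac{11g}N\le\frac{110\,\mathcal L}N.$$

*Case $T>1.05$.* The other tasks share at most $0.95N$ units of the paired resources. Hence
$$\mathcal L\ge(K-1)(1-0.95(1+\sigma))\ge K/50\ge g/10.$$
Take $q'$ to be the point of $[g/\sqrt N,1-g/\sqrt N]$ nearest to $q$. Then (2) gives $I\le4g/\sqrt N\le200g\mathcal L/(K\sqrt N)$. $\square$

*Proof of Theorem 1 for $D\ge\max\{K,D_0\}$.* Let $H=N/(6400\kappa)$, which is of order $\min\{D^2,KD^{3/2}/\sigma\}$. If $D_0$ is large enough, then $H\ge K$.

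Let $S_t$ be the number of failures and $\mu_t$ the posterior mean after $t$ rounds. Let $\tau$ be the first $t$ for which $S_t\ge H$, or $\|\mu_t\|_2^2>N/400$, or $t=n$. Lemma 2 applies in every round $t\le\tau$, and we write $\mathcal L_t$ and $I_t$ for its quantities. We have $\mathbb E\sum_{t\le\tau}\mathcal L_t=\mathbb ES_\tau\le H+K\le2H$. Therefore
$$\mathbb E\|\mu_\tau\|_2^2\overset{(a)}\le2\,\mathbb E\operatorname{KL}(\text{posterior at }\tau\,\|\,\text{prior})\overset{(b)}=2\,\mathbb E\sum_{t\le\tau}I_t\overset{(c)}\le4\kappa H=\frac N{1600}.$$
Here (a) is the Donsker–Varadhan inequality together with the prior bound $\log\mathbb Ee^{\langle y,\theta\rangle}\le\|y\|_2^2/2$, taken at $y=\mu_\tau$. Step (b) is the chain rule and (c) is Lemma 2. By Markov's inequality, $\mathbb P\{\|\mu_\tau\|_2^2>N/400\}\le1/4$.

Since $\mathcal L_t\ge g/10$, we also have $\mathbb P\{\tau=n\}\le20H/(gn)\le1/4$. The last step uses $H\le N^2/704000$, $g\ge1/(5\sqrt D)$ and $n\ge D^{5/2}$.

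Combining these bounds with (1), with probability at least $1/4$ both $S_n\ge H$ and $\nu\in\mathcal E(\sigma,B)$. Hence $R_n^*(\sigma,B)\ge H/4$. $\square$

## 4 Sparse Elimination Algorithm

We follow the scheme of phased elimination with experimental design [Lattimore and Szepesvári, 2020, Chapter 22]. As in Wagenmaker et al. [2021], the design accounts for the size of the union bound used in estimation. The algorithm keeps a convex set $P$ of plausible allocations, and each phase halves an upper bound $\varepsilon$ on
$$\Delta(M)=\sum_{k=1}^K|1-\langle M_k,\nu_k\rangle|,\qquad M\in P.$$
The loss of $M$ is at most $\Delta(M)$. We first describe three ingredients.

### Weighted Least Squares in Sparse Directions

Fix a task and write $\nu$ for its parameter. A *sample* $(x,\rho,L,\bar Y)$ consists of a bundle $x\in[0,1]^D$, a level $\rho\in(0,1]$, an integer $L\ge100\Lambda/\rho$, and the success frequency $\bar Y$ over $L$ plays of $x$. It is *valid* if $0\le1-\langle x,\nu\rangle\le200\rho$. Like Lattimore et al. [2015], we weight observations inversely to a bound on their variance. For samples indexed by $i$, let
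$$\gamma_i=\frac{L_i}{441\rho_i\Lambda},\qquad G=B^{-2}I+\sum_i\gamma_ix_ix_i^\top,\qquad\hat\nu=G^{-1}\sum_i\gamma_ix_i\bar Y_i,$$
$$U=\left\{u:\langle x,u\rangle\le\sqrt{\|x\|_0}\,\|x\|_{G^{-1}}\text{ for all }x\in\mathbb R^D\right\},\qquad w(x)=\max_{u\in U}\langle x,u\rangle.$$
The set $U$ is compact, convex and symmetric. The *width* $w$ is a norm that can only decrease as samples are added, and it does not depend on the $\bar Y_i$.

**Lemma 3.** *Suppose $\sum_iL_i\le n$.*

1. *We have $\log\det(B^2G)\le D\Lambda$.*
2. *If the triples $(x_i,\rho_i,L_i)$ are fixed in advance and the samples are valid, then $\hat\nu-\nu\in\beta U$ with probability at least $1-4ne^{-\Lambda}$.*

The proof is in Appendix B. We write $G_k$, $\hat\nu_k$, $U_k$ and $w_k$ for the objects belonging to task $k$.

### Setting Tasks Aside

The next lemma is a finite form of Nikishin's argument.

**Lemma 4.** *Let $P\subseteq\mathcal M$ be non-empty and convex, let $V$ be a non-empty set of tasks, and let $a>0$. Suppose that for every $M\in P$, fewer than $|V|/6$ tasks $k\in V$ satisfy $w_k(M_k)>a/|V|$. Then there is a set $V'\subseteq V$ with $|V'|<|V|/2$ such that*
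$$\sum_{k\in V\setminus V'}w_k(M_k)\le3a(1+\log K)\qquad\text{for all }M\in P.$$

*Proof.* Call a non-empty set $S\subseteq V$ *wide* if some $M\in P$ has $w_k(M_k)>3a/|S|$ for all $k\in S$. Take a maximal family of disjoint wide sets $S_1,S_2,\dots$ with witnesses $M^1,M^2,\dots$, and let $V'$ be its union. By maximality, for any $M\in P$ the $i$th largest value of $w_k(M_k)$ over $V\setminus V'$ is at most $3a/i$. This proves the displayed bound.

To bound $|V'|$, fix $M^0\in P$. For independent uniform $\xi_i\in\{0,1\}$, let
$$M(\xi)=M^0+\sum_i\xi_i\frac{|S_i|}{|V|}(M^i-M^0),$$
which lies in $P$ by convexity. Suppose $k\in S_i$ and $w_k(M_k^0)\le a/|V|$. Flipping $\xi_i$ changes $M(\xi)_k$ by a vector of width greater than $2a/|V|$. Hence $w_k(M(\xi)_k)>a/|V|$ with probability at least $1/2$. There are at least $|V'|-|V|/6$ such tasks $k$. Applying the hypothesis to $M(\xi)$ and taking expectations gives $(|V'|-|V|/6)/2<|V|/6$, so $|V'|<|V|/2$. $\square$

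### Probes

To obtain valid samples we must reduce bundles that may be over-allocated. Let $\eta,r>0$, and let $y\in[0,1]^D$ and $u\in\mathbb R^D$ satisfy $\langle y,u\rangle=\eta r$. The *probe* of $(y,u)$ is the following bundle $x$, which always satisfies $0\le x\le y$.

- If $r\le1$, then $x=y/(1+25r)$.
- If $r>1$, then split the support of $y$ as evenly as possible into $\lceil r\rceil$ sets, some possibly empty. Write $y=\sum_jy^j$ accordingly and let $A_j=\langle y^j,u\rangle$. Among the indices with $A_j\ge\eta/4$, draw $j$ with probability proportional to $A_j$, and set $x=\eta y^j/(200A_j)$.

In the second case the eligible $A_j$ sum to at least $\eta r-\lceil r\rceil\eta/4\ge\eta r/2$.

**Lemma 5.** *Let $\rho=\min\{1,r\}$. Suppose that $|1-\langle y,\nu\rangle|\le24r$ and $\|y\|_0\le sr$ for some $s>0$. Then $\langle x,u\rangle\ge\eta\rho/200$ and $\|x\|_0\le1+s\rho$. Moreover, with probability at least $1/2$,*
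$$\rho/26\le1-\langle x,\nu\rangle\le49\rho.\tag{3}$$

*Proof.* The first two claims follow directly from the construction. If $r\le1$, then
$$1-\langle x,\nu\rangle=\frac{1+25r-\langle y,\nu\rangle}{1+25r},$$
where the numerator lies in $[r,49r]$ and the denominator in $[1,26]$. If $r>1$, then $\langle y,\nu\rangle\le25r$. Summing over the eligible $j$,
$$\mathbb E\langle x,\nu\rangle\le\sum_j\frac{A_j}{\eta r/2}\cdot\frac{\eta\langle y^j,\nu\rangle}{200A_j}\le\frac{\langle y,\nu\rangle}{100r}\le\frac14.$$
By Markov's inequality, $\langle x,\nu\rangle\in[0,1/2]$ with probability at least $1/2$. $\square$

### The Algorithm

Define
$$\ell=\lceil\log_2(nKB)\rceil\le\Lambda,\qquad m=D+K\ell,\qquad h=1+\log_2K,\qquad\eta=\frac1{12\beta h^2}.$$

---

**Algorithm 1** Sparse Elimination

Start with $P=\mathcal M$. For each phase $j=0,\dots,\ell-1$:

1. Set $\varepsilon=2^{-j}KB$, $L=\lceil100\Lambda\max\{1,K/\varepsilon\}\rceil$ and $V=\{1,\dots,K\}$. Discard all samples.
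2. While $V\ne\emptyset$, set $r=\varepsilon/|V|$ and $\rho=\min\{1,r\}$. Look for $M\in P$ and $W\subseteq V$ with $|W|\ge|V|/6$ and $w_k(M_k)>\eta r$ for all $k\in W$. If there are none, replace $V$ by the set $V'$ of Lemma 4 with $a=\eta\varepsilon$. Otherwise run a *block*:
   - **(a)** For each $k\in W$, choose $u_k\in U_k$ with $\langle M_k,u_k\rangle=\eta r$.
   - **(b)** Replace $M$ by an element of $P$ that satisfies the same equalities and has at most $m$ non-zero entries.
   - **(c)** For each $k\in W$, draw the probe $x_k$ of $(M_k,u_k)$. For $2L$ rounds, give $x_k$ to each $k\in W$ and $M_k$ to each $k\notin W$.
   - **(d)** If $k\in W$ failed between $1$ and $100\rho L$ times in the first $L$ rounds, then *accept* the sample $(x_k,\rho,L,\bar Y_k)$, where $\bar Y_k$ is computed from the last $L$ rounds.
3. Replace $P$ by $\{M\in P:\sum_k|1-\langle M_k,\hat\nu_k\rangle|\le\varepsilon/4\}$.

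After the last phase, play any element of $P$. If $P$ ever becomes empty, play $0$ from then on. Stop after round $n$.

---

Since $\rho\ge\min\{1,\varepsilon/K\}$, we have
$$L\rho\ge100\Lambda\max\{1,K\rho/\varepsilon\},\tag{4}$$
so the samples have the required length.

Step (b) is always possible. Consider the non-negative matrices that agree with $M$ in the $D$ row sums, in the values $\langle M_k,u_k\rangle$, and in the values $\langle M_k,\hat\nu_k\rangle$ for the final estimates of all earlier phases. All these matrices lie in $P$. They are described by at most $m$ linear equations, so a basic feasible solution has at most $m$ non-zero entries.

The algorithm knows $P$ and the widths, so the search in Step 2 uses no rounds. We do not know how to perform it in polynomial time.

## 5 Regret of Algorithm 1

**Theorem 6.** *For every $n\ge1$ and every $\nu\in\mathcal E(0,B)$, Algorithm 1 satisfies*
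$$R_n(\nu)=O\big(D(D+K\Lambda)\Lambda^4\log^5(2K)\big).$$

By scaling down columns, choose $M^*\in\mathcal M$ with $\Delta(M^*)=0$. Call a phase *sound* if, at its start, $M^*\in P$ and $\Delta\le\varepsilon$ on $P$. Let $F$ be the event that, within the horizon, an invalid sample is accepted or some phase ends with $\hat\nu_k-\nu_k\notin\beta U_k$ for some $k$.

**Lemma 7.** *We have $\mathbb P\{F\}\le1/(nK)$. If $F$ does not hold, then every phase that starts is sound, and any allocation played after the last phase has loss at most $1/n$.*

*Proof.* A probe with $\langle x_k,\nu_k\rangle\ge1$ never fails, so it is never accepted. By a Chernoff bound, a probe with failure probability above $200\rho$ is accepted with probability at most $e^{-25\rho L}\le e^{-\Lambda}$.

No decision in Step 2 uses the second half of any block of the current phase. Condition on the history before the phase, on its probes and on the first halves of its blocks. This fixes the length of the phase and all accepted triples $(x_k,\rho,L)$, while the second halves remain independent Bernoulli trials. Lemma 3 therefore applies whenever the accepted samples are valid. Thus
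$$\mathbb P\{F\}\le nKe^{-\Lambda}+4nK\ell e^{-\Lambda}\le1/(nK).$$

Now suppose $F$ does not hold. The first phase is sound because $\Delta\le KB$ on $\mathcal M$. In a completed phase $V$ is reduced at most $h$ times, and the widths never increase. By Lemma 4, at the end of Step 2 every $M\in P$ satisfies
$$\sum_k|\langle M_k,\hat\nu_k-\nu_k\rangle|\le\beta\sum_kw_k(M_k)\le3\beta\eta\varepsilon h^2=\varepsilon/4.$$
Hence $M^*$ survives Step 3, and every survivor has $\Delta\le\varepsilon/2$. The result follows by induction, since $2^{-\ell}KB\le1/n$. $\square$

**Lemma 8.** *Let $\chi=10^{-7}\eta^2K/m$. In a sound phase, each block has total loss $O(K\Lambda)$. Conditionally on the past, each complete block increases $\Phi=\sum_{k\in V}\log\det(B^2G_k)$ by at least $|V|\chi/96$ in expectation.*

*Proof.* Let $M$ be the matrix produced by Step (b). Its loss is at most $\varepsilon$, and replacing a column by its probe adds at most $25r$. The total loss of the block is therefore at most $2L\min\{K,26\varepsilon\}=O(K\Lambda)$.

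Since $\Delta(M)\le\varepsilon$, at most $|V|/24$ tasks have $|1-\langle M_k,\nu_k\rangle|>24r$. Likewise, at most $|V|/24$ tasks have $\|M_k\|_0>24m/|V|$. So at least $|V|/12$ tasks in $W$ satisfy the hypotheses of Lemma 5 with $s=24m/\varepsilon$. Fix one such task $k$.

Suppose (3) holds. The first half of the block then has no failure of task $k$ with probability at most $e^{-\rho L/26}<0.01$. By Markov's inequality it has more than $100\rho L$ failures with probability at most $0.49$. Overall, the sample is accepted with probability at least $1/4$. Its weight $\gamma$ satisfies
$$\gamma\|x_k\|^2_{G_k^{-1}}\overset{(a)}\ge\frac{\gamma\langle x_k,u_k\rangle^2}{\|x_k\|_0}\overset{(b)}\ge\frac{\eta^2}{441\cdot200^2}\cdot\frac{L\rho/\Lambda}{1+24m\rho/\varepsilon}\overset{(c)}\ge\chi.$$
Here (a) holds because $u_k\in U_k$, and (b) is Lemma 5. Step (c) follows from (4) and $1+24m\rho/\varepsilon\le25(m/K)\max\{1,K\rho/\varepsilon\}$.

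Acceptance thus increases $\log\det G_k$ by at least $\log(1+\chi)\ge\chi/2$. No term of $\Phi$ decreases, so summing over these tasks completes the proof. $\square$

*Proof of Theorem 6.* Divide each phase into at most $h$ stages during which $V$ is constant. Within a stage, $0\le\Phi\le|V|D\Lambda$ by Lemma 3. Whether a block belongs to a given stage of a sound phase, and whether it fits within the horizon, are both determined before it starts. Summing the conditional increments of $\Phi/|V|$ from Lemma 8, each stage of a sound phase has at most $96D\Lambda/\chi$ complete blocks in expectation.

At most one block is cut short by the horizon. By Lemma 7, the event $F$ and the rounds after the last phase each contribute at most $1$ to the regret. Therefore
$$R_n(\nu)\le2+O(K\Lambda)\left(1+\frac{96\,\ell hD\Lambda}{\chi}\right)=O(Dm\Lambda^4h^5).\qquad\square$$

**Remark 9.** The learner need not know that the instance is resource-laden. Let $\bar R$ be the bound of Theorem 6. Restart Algorithm 1 whenever a run exceeds $2\bar R$ failures, and after $\lceil\log_2(nK)\rceil$ such runs switch to the optimistic algorithm of Lattimore et al. [2015]. On $\mathcal E(0,B)$ each run is aborted with probability at most $1/2$, so the regret is at most $2\bar R+1$. On any other instance the regret before the switch is at most $(2\bar R+K)\lceil\log_2(nK)\rceil$.

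## 6 Regret with a Surplus

We now show that the term $D^{3/2}/\sigma$ in Theorem 1 has the right form. The learner uses the tactic from the second case of Lemma 2: it brings one task close to saturation and lets the others fail.

**Theorem 10.** *For every $\sigma\in(0,1]$ there is a learner, depending on $\sigma$, $B$ and $n$, such that*
$$R_n(\nu)=O\big(K^2D^{3/2}\Lambda^{9/2}/\sigma\big)\qquad\text{for all }\nu\in\mathcal E(\sigma,B).$$

We may assume $\sigma\ge1/n$, since otherwise the claim is trivial. In this section let $\rho=\sigma/(\beta\sqrt D)\le\sigma/8$ and $L=\lceil100\Lambda/\rho\rceil$. The learner studies the tasks one at a time, so we drop the task index.

To *calibrate* a bundle $x$, start with $c=1/B$. Play $cx$ for $L$ rounds and let $\hat q$ be the failure frequency. Return $c$ if $\hat q\le\rho/2$. Otherwise replace $c$ by $c/(1-\hat q/2)$ and repeat.

**Lemma 11.** *Suppose $x\in[0,1]^D$ and $\langle x,\nu\rangle\ge1$. Except with probability $2e^{-\Lambda}$ per iteration, calibration keeps $c\le1$, stops after $O(\Lambda)$ iterations, and returns $c$ with $1-\rho\le c\langle x,\nu\rangle\le1$.*

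*Proof.* Let $q=1-c\langle x,\nu\rangle$ and $o=q/(1-q)$. Initially $0\le o\le B$. Whenever $q\ge0$ we have $c\le1$, and Bernstein's inequality gives $|\hat q-q|\le\max\{q,\rho\}/4$ except with probability $2e^{-\Lambda}$.

On this event, stopping implies $q\le\rho$. Continuing implies $q>\rho/4$ and $q/2\le\hat q\le2q$, and then the new value of $o$ is
$$\frac{q-\hat q/2}{1-q}\in[0,3o/4].$$
So $q$ stays non-negative. Since continuing requires $o>\rho/4$, there are $O(\log(B/\rho))=O(\Lambda)$ iterations. $\square$

*Proof of Theorem 10.* We describe the learner assuming that the conclusions of Lemmas 3 and 11 hold each time they are used. If an instruction is ever impossible, the learner plays $0$ from then on.

*An anchor.* The surplus assumption gives $\|\nu\|_1\ge1+\sigma$. Calibrate the all-ones vector and put $a=(1+\sigma)c\mathbf 1$. Then $a\in[0,1]^D$ and $1+\sigma/2\le\langle a,\nu\rangle\le1+\sigma$. Let $X=[0,1]^D-a$, a convex set containing $0$, and for $\lambda\in(0,1]$ let
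$$Z_\lambda=\{z\in\lambda X:|\langle z,\nu\rangle|\le\sigma/2\}.$$
Call $\hat\nu$ *$\lambda$-accurate* if $|\langle z,\hat\nu-\nu\rangle|\le\sigma/16$ on $Z_\lambda$. The zero vector is $\lambda$-accurate for $\lambda\le\sigma/(16B)$. Starting from the largest such power of two, we reach $\lambda=1$ by $O(\Lambda)$ doublings.

*Doubling.* Let $\hat\nu$ be $(\lambda/2)$-accurate. Since $\frac12Z_\lambda\subseteq Z_{\lambda/2}$, its error on $Z_\lambda$ is at most $\sigma/8$. The learner knows the set
$$\hat Z=\{z\in\lambda X:|\langle z,\hat\nu\rangle|\le5\sigma/16\},$$
which satisfies $\frac12Z_\lambda\subseteq\hat Z\subseteq Z_\lambda$. The first inclusion holds because $(\sigma/2+\sigma/8)/2=5\sigma/16$. For the second, a point of $\hat Z\setminus Z_\lambda$ could be scaled down to some $z\in\hat Z$ with $|\langle z,\nu\rangle|=\sigma/2$. This would give $|\langle z,\hat\nu\rangle|\ge3\sigma/8$, a contradiction. In particular, $1\le\langle x,\nu\rangle\le5/2$ for all $x\in a+\hat Z$.

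Now start with no samples. While some $x\in a+\hat Z$ has $\|x\|_{G^{-1}}>\rho/64$, calibrate $x$, play $cx$ for $L$ fresh rounds, and add the valid sample $(cx,\rho,L,\bar Y)$. Here $c\ge1/3$ and $\gamma\ge1/(5\rho^2)$, so each sample multiplies $\det G$ by at least $1+1/(45\cdot64^2)$. By Lemma 3, at most $O(D\Lambda)$ samples are added within the horizon.

The choices in this loop do not depend on the fresh rounds, so the second part of Lemma 3 applies conditionally on the calibrations. The new estimate has error at most $\beta\sqrt D\rho/64=\sigma/64$ on $a+\hat Z$. This set contains $a$, so the error is at most $\sigma/32$ on $\hat Z$, and hence at most $\sigma/16$ on $Z_\lambda$. The new estimate is $\lambda$-accurate.

*Committing.* Once every task has an anchor $a_k$ and a $1$-accurate estimate $\hat\nu_k$, play any $M\in\mathcal M$ with
$$\langle M_k-a_k,\hat\nu_k\rangle\ge-\sigma/16\qquad\text{for all }k.$$
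Such an $M$ exists: scale down the columns of an allocation witnessing the surplus until $\langle M_k-a_k,\nu_k\rangle=0$.

Any such $M$ has zero loss. Otherwise $\langle M_k-a_k,\nu_k\rangle<-\sigma/2$ for some $k$. Scaling $M_k-a_k$ down then gives $z\in Z_1$ with $\langle z,\nu_k\rangle=-\sigma/2$ and $\langle z,\hat\nu_k\rangle\ge-\sigma/16$, which contradicts accuracy.

*Regret.* Each of the $K$ tasks is explored for
$$O(\Lambda)\cdot O(D\Lambda)\cdot O(\Lambda L)=O(D^{3/2}\Lambda^{9/2}/\sigma)$$
rounds, and each round has loss at most $K$. The exceptional events have total probability $O(nK\Lambda e^{-\Lambda})$ and contribute $O(1)$. $\square$

Theorems 1, 6 and 10 together give the following.

**Corollary 12.** *Let $K\ge2$, $B\ge6K$, $n\ge D^{5/2}$ and $\sigma\in[0,1/100]$.*

1. *If $\sigma\le K/\sqrt D$, and in particular if $\sigma=0$, then $R_n^*(\sigma,B)=\tilde\Theta(D(D+K))$.*
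2. *If $K$ is bounded by a constant, then $R_n^*(\sigma,B)=\tilde\Theta(\min\{D^2,D^{3/2}/\sigma\})$.*

## 7 Conclusions and Summary

Under the conditions of Corollary 12, the resource-laden regret bound $\tilde O(KD^2)$ can be improved to $\tilde O(D(D+K))$ and no further. A surplus of up to $\min\{1/100,K/\sqrt D\}$ leaves this rate unchanged, while for a bounded number of tasks a constant surplus reduces it to $D^{3/2}$. Three questions remain open.

- For $\sigma>K/\sqrt D$, our upper and lower bounds differ by a factor of up to $K$, besides logarithms.
- Theorem 6 has more logarithmic factors than the bound of Lattimore et al. [2015], so it is an improvement only when $\min\{K,D\}$ exceeds a power of $\Lambda$. The exact logarithmic factors are not determined here.
- We do not know whether regret $\tilde O(D(D+K))$ can be achieved in polynomial time.

## A Remaining Cases of Theorem 1

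**The case $K>D\ge D_0$.** It suffices to prove a bound of order $KD$. Give each task an independent uniform *type* in $\{1,\dots,D\}$. Let $b=4K/D$, and set $\nu_{dk}=b$ if $d$ is the type of $k$ and $\nu_{dk}=0$ otherwise.

Let $E$ be the event that no type occurs more than $\lceil K/D\rceil\le2K/D$ times. On $E$ the instance lies in $\mathcal E(1,B)$. Split the tasks into $\lceil K/D\rceil$ groups of size at most $D$. A group of size $s$ has distinct types with probability at least $s!/s^s\ge e^{-s}$. Hence $\mathbb P\{E\}\ge e^{-K}$.

Let $n_0=\lfloor e^{-12}D/8\rfloor\le n$, which is of order $D$ if $D_0$ is large. Call task $k$ *light* in round $t$ if $b\sum_{s<t}\|M_{sk}\|_1\le D/2$. At most $2bn_0\le e^{-12}K$ tasks cease to be light during the first $n_0$ rounds.

The posterior is a product over tasks. If task $k$ has failed in all rounds before $t$, then the posterior probability that it has type $d$ is proportional to
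$$\prod_{s<t}(1-\psi(bM_{sdk}))\in\Big[1-b\sum_{s<t}M_{sdk},\ 1\Big].$$
If the task is also light, then these weights sum to at least $D/2$, so it succeeds in round $t$ with conditional probability at most $2b\|M_{tk}\|_1/D$. In each round these probabilities sum to at most $2b$, and the outcomes are conditionally independent.

Let $Q$ count the tasks whose first success occurs by round $n_0$ and while they are light. Conditioning round by round gives $\mathbb Ee^{12Q}\le\exp(2bn_0e^{12})\le e^K$. Thus $\mathbb P\{Q\ge K/4\}\le e^{-2K}$, and so
$$\mathbb P\{Q\ge K/4\mid E\}\le e^{-K}\le1/2.$$
When $Q<K/4$, at least $K/2$ tasks fail in all of the first $n_0$ rounds. The average regret under the prior conditioned on $E$ is therefore at least $Kn_0/4$.

**The case $D<D_0$.** It suffices to prove a bound of order $K$, and we use only the first resource. Let $s=\lfloor K/2\rfloor$. Set $\nu_{1k}=3s/2$ on a uniformly random set of $s$ tasks and $\nu_{1k}=6K$ on the others. Completing all tasks takes at most $2/3+1/6$ of the resource, so the instance has surplus $1/5$. The first allocation $M$ has expected loss at least
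$$\sum_k\frac sK\left(1-\frac{3s}2M_{1k}\right)\ge s-\frac{3s^2}{2K}\ge\frac s4\ge\frac K{12}.\qquad\square$$

## B Proof of Lemma 3

Since $1/\rho_i\le L_i$, we have $\sum_i\gamma_i\le\sum_iL_i^2\le n^2$. Hence $\operatorname{trace}(B^2G)/D\le1+B^2n^2\le e^\Lambda$, and the first claim follows from the AM–GM inequality.

For the second claim, let $\zeta_i=\bar Y_i-\langle x_i,\nu\rangle$. By validity, $\zeta_i$ is an average of $L_i$ independent centred variables of variance at most $200\rho_i$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$,
$$|\zeta_i|\le20\sqrt{\rho_i\Lambda/L_i}+\Lambda/L_i\le\gamma_i^{-1/2}.$$
Let $\zeta_i'=\zeta_i\mathbb 1\{|\zeta_i|\le\gamma_i^{-1/2}\}$ and $b_i=\mathbb E\zeta_i'$. Since $|\zeta_i|\le1$, we have $|b_i|\le2e^{-\Lambda}\le1/n$. With probability at least $1-2ne^{-\Lambda}$ we have $\zeta_i=\zeta_i'$ for all $i$, and then
$$\langle x,\hat\nu-\nu\rangle=\underbrace{\sum_i\gamma_i\langle x,G^{-1}x_i\rangle(\zeta_i'-b_i)}_{f(x)}+\sum_i\gamma_i\langle x,G^{-1}x_i\rangle b_i-B^{-2}\langle x,G^{-1}\nu\rangle .$$
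Note that $\sum_i\gamma_i\langle x,G^{-1}x_i\rangle^2\le\|x\|_{G^{-1}}^2$, that $\sum_i\gamma_ib_i^2\le1$, and that $\|\nu\|_{G^{-1}}\le B^2$. By Cauchy–Schwarz, each of the last two terms is at most $\|x\|_{G^{-1}}$ in absolute value.

For fixed $x$ and $s\ge1$, Hoeffding's inequality gives
$$\mathbb P\big\{f(x)>2\sqrt{s\Lambda}\,\|x\|_{G^{-1}}\big\}\le e^{-2s\Lambda}.$$
For each set of $s$ coordinates, take a $1/2$-net of size at most $5^s$ of the unit sphere of the corresponding coordinate subspace, in the norm $\|\cdot\|_{G^{-1}}$. For each $s$ there are at most $(5D)^s\le e^{s\Lambda}$ net points. Except with probability $\sum_{s\ge1}e^{-s\Lambda}\le2e^{-\Lambda}$, the bound on $f$ holds at all of them.

Since $f$ is linear, it follows that $f(x)\le4\sqrt{\|x\|_0\Lambda}\,\|x\|_{G^{-1}}$ for every $x$. Adding the other two terms gives $\langle x,\hat\nu-\nu\rangle\le\beta\sqrt{\|x\|_0}\,\|x\|_{G^{-1}}$ for every $x$, so $\hat\nu-\nu\in\beta U$. $\square$
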